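# Stable Layered Systems for Resistor Networks: A Tight Inverse-Ackermann Bound on Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bobrovnikova and Vavasis solve a weighted least-squares problem with $p$ layers of weights by passing to a larger linear system in which a small residual guarantees a small forward error, however far apart the weights are. For a resistor network with $m$ edges, their system has $O(pm)$ nonzero entries. We ask how small an exact system with this property can be. The positions of its entries, and the weights on which each entry depends, must not change with the weights. Its size counts each entry once per weight on which it depends, and at least once. We prove that the worst-case size for networks is $\Theta(m\,\alpha(p))$, where $\alpha$ is the inverse Ackermann function and $p\le m$. The lower bound allows arbitrary preprocessing of the network and arbitrary functions of the weights as entries. Planar networks admit size $O(m)$. If the pattern must also stay fixed when edges are removed, as theirs does, then even planar networks can require size $\Omega(m\log p)$.

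## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $n$, let $\mathbf b\in\mathbf R^m$, and let $D$ be a positive diagonal matrix. The *weighted least-squares* (WLS) problem is

$$\min_{\mathbf x}\ \|D^{1/2}(\mathbf b-A\mathbf x)\|. \tag{1}$$

Norms without a subscript are 2-norms. The rows of $A$ are divided into *layers* $A_1,\dots,A_p$. Every row of layer $k$ has weight $\delta_k$, and $\delta_1\ge\dots\ge\delta_p>0$. The choice $p=m$ allows any sorted list of weights.

Our main example is a *network*: a connected loopless graph with nodes $0,\dots,n$ and $m$ oriented edges, parallel edges allowed. Node 0 is grounded, so $x_0=0$. The entry $(A\mathbf x)_e$ is the potential at the head of $e$ minus the potential at its tail, and the weights are conductances.

The normal equations of a network have $O(m)$ nonzero entries. When the weights are far apart, however, a small residual in these equations says little about the error in $\mathbf x$. The MINRES-L method of Bobrovnikova and Vavasis [2] applies MINRES to a larger *layered system*, for which a small residual implies

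$$\|\hat{\mathbf x}-\mathbf x\|\le \epsilon\, f(A)\,\|\mathbf b\|, \tag{2}$$

with $\epsilon$ the working precision and $f(A)$ independent of the weights. The price is a factor of up to order $p$ in the number of entries, and hence in the cost of an iteration. Those authors ask whether a more parsimonious system exists and whether layering can be avoided.

This article determines the price for networks, within a class of exact systems that contains theirs. The factor $p$ can be lowered to $\alpha(p)$, and it cannot be lowered further. In particular, no system of linear size in this class is stable for all networks.

The class has one essential restriction. Its pattern of entries and dependencies is fixed as the weights vary, and an entry that depends on several weights is charged for each of them. Entries in [2] depend on at most two weights, and for such systems our measure is the number of nonzeros up to a factor of two. Otherwise the system is arbitrary. It may be nonsymmetric, rectangular or singular, and it may be tailored to $A$ by any amount of computation.

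Section 2 gives the definitions and theorems, and Section 3 discusses previous work. Section 4 bounds the number of entries that must couple two adjacent groups of layers. Section 5 adds up these bounds, and Section 6 builds a network for which the sum is superlinear. Section 7 gives the matching construction. Section 8 obtains larger lower bounds for removable edges and, conditionally, for general sparse matrices.

## 2 Formulations and Their Size

Fix $\gamma\in(0,1]$, and let $\Delta$ be the set of positive vectors $\delta$ with $\delta_{k+1}\le\gamma\delta_k$ for all $k<p$. The setting of [2] is $\gamma=1$. A smaller $\gamma$ requires the system to work only for well-separated weights. Our bounds hold for every $\gamma$, with constants independent of it.

A *formulation* for $A$ is a pair of matrix-valued functions $H(\delta)$, $C(\delta)$ on $\Delta$, of fixed dimensions, with the following property. For every $\delta$ and $\mathbf b$, the system

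$$H\mathbf w=C\mathbf b \tag{3}$$

is consistent, and the first $n$ entries of each of its solutions form the solution $\mathbf x$ of (1). We write $E\mathbf w$ for these first $n$ entries.

We adopt the roundoff model of [2, (11)]. The formulation is *stable* if there is a number $f$ such that, for all $\delta\in\Delta$, $\mathbf b$, $\epsilon>0$ and $\hat{\mathbf w}$,

$$\|C\mathbf b-H\hat{\mathbf w}\|\le\epsilon\|H\|\,\|\mathbf w\|\quad\Longrightarrow\quad\|E\hat{\mathbf w}-\mathbf x\|\le\epsilon f\|\mathbf b\|. \tag{4}$$

Here $\mathbf w$ is the minimum-norm solution of (3). The number $f$ may depend on $A$ and on the formulation in any way.

A *pattern* is a list of positions in the matrix $[H\ \ C]$, each with a set of layers called its *scope*. A formulation *fits* the pattern if all unlisted entries vanish and each listed entry is a function of the weights in its scope. These functions need not be continuous. The *size* of the pattern is

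$$\sum_{\text{listed positions}}\max(1,|\text{scope}|).$$

The size of a formulation is the least size of a pattern that it fits.

For example, if $A$ has a bounded number of nonzeros per row, the normal equations have size $O(m)$. The MINRES-L system then has size $O(pm)$, because each $A_k^TA_k$ occurs in $O(p)$ blocks, multiplied by $1$ or by $-\delta_j/\delta_i$.

For positive integers $x$, put $F_0(x)=2^x$, and let $F_{j+1}(x)$ be the result of applying $F_j$ to $x$ a total of $x$ times. Define

$$\alpha(p)=\min\{j\ge1: F_j(2)\ge p\}.$$

This agrees with the usual definitions of the inverse Ackermann function up to a constant factor.

**Theorem 1** *Let $1\le p\le m$, and consider networks with at most $m$ edges and at most $p$ layers.*

*(a) For some such network, every stable formulation has size $\Omega(m\,\alpha(p))$.*

*(b) Every such network has a stable formulation of size $O(m\,\alpha(p))$.*

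*(c) Every such network that is planar has a stable formulation of size $O(m)$.*

*In (b) and (c), $H$ is symmetric and nonsingular, its condition number is bounded by a polynomial in $m$, and its nonzero entries are $\pm1$ or $\pm\delta_j/\delta_i$.*

The pattern of MINRES-L depends on the sparsity pattern of $A$ but not on its numerical values. This convenience has a higher price.

**Theorem 2** *For $4\le p\le m$ there is a planar network, with at most $m$ edges and at most $p$ layers, whose matrix $A$ has the following property. Suppose every full-rank matrix obtained from $A$ by setting some rows to zero has a stable formulation, and all these formulations fit one pattern. Then that pattern has size $\Omega(m\log p)$.*

We begin by restating stability in terms of norms. Let $X=(A^TDA)^{-1}A^TD$ be the solution operator of (1), and set $Y=EH^+$ and $Z=H^+C$. In any formulation the range of $C$ lies in the range of $H$, and $E$ vanishes on the null space of $H$. Therefore

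$$YH=E,\qquad HZ=C,\qquad X=EZ=YC. \tag{5}$$

In particular, $\operatorname{rank}H\ge n$, so every formulation has size at least $n$.

**Lemma 1** *Condition (4) holds if and only if $\|Y\|\,\|H\|\,\|Z\|\le f$ on $\Delta$. In that case $\|Z\|\le f$ and $\|Y\|\,\|H\|\le f\|A\|$.*

PROOF. By (5), $E\hat{\mathbf w}-\mathbf x=Y(H\hat{\mathbf w}-C\mathbf b)$, and $\mathbf w=Z\mathbf b$. As $\hat{\mathbf w}$ varies, the residual runs over the range of $H$, on which $Y$ attains its norm. Maximizing over the residual and over $\mathbf b$ gives the equivalence. The last two bounds follow from $\|Y\|\|H\|\ge\|E\|=1$ and $\|Z\|\ge\|X\|\ge1/\|A\|$. ∎

We also need the *layered least-squares* (LLS) problem. Divide the rows into ordered groups, with fixed positive weights inside each group. The LLS solution minimizes the weighted residual of the first group, then that of the second group among those minimizers, and so on. Vavasis and Ye [15] proved the following (see also [2, §2]). If the weights of the groups are multiplied by scalars whose successive ratios tend to zero, then the WLS solution tends to the LLS solution.

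## 3 Previous Work

The stability requirement (2) is due to Vavasis [14]. The direct methods of [14] and of Hough and Vavasis [7] achieve it by selecting a basis of heavy rows. For a network, such a basis is a maximum spanning tree. Howle and Vavasis [8] treat networks with very different admittances by an iterative method with a support-tree preconditioner. Gorb, Kramarenko and Kuznetsov [6] use a saddle-point reformulation for diffusion with highly conducting inclusions. Lee et al. [9] reduce the optimality system for games with lexicographic objectives from exponential to polynomial size. These works give constructions. We know of no earlier superlinear lower bound on the size of a stable formulation.

Our upper bounds combine known ideas. The equations are Kirchhoff's current law on cuts, each scaled by its heaviest edge, in the spirit of [14]. They are evaluated with the path-sum techniques of Tarjan [13] and Alon and Schieber [1]. In the planar case we use contraction, as in linear-time planar spanning tree algorithms [4].

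The main contribution is the lower bound. Inverse-Ackermann lower bounds are known for set union [5, 12] and for sums in semigroups [1, 3], and the recursion in Section 6 is of the kind used by Tarjan [12]. Those results do not apply to linear systems, which may subtract, use arbitrary real coefficients, and contain feedback. Indeed, with subtraction, the sums along $m$ paths of a tree with $n$ nodes take only $O(m+n)$ operations.

Our counting follows the information-transfer method of Pătraşcu and Demaine [11], which goes back to Wilber's bound for search trees [16]. There, information must pass from earlier operations to later ones. Section 4 shows that numerical stability forces a similar passage between heavy and light layers.

## 4 The Lower Bound for One Split

A *split* is a pair $(I,J)$ of nonempty intervals of layers such that $J$ begins immediately after $I$. Let $O$ be the set of layers before $I$. For a set $K$ of layers, let $A_K$ consist of their rows, and put $r(K)=\operatorname{rank}A_K$. The *transfer* of the split is

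$$t(I,J)=r(O\cup I)+r(O\cup J)-r(O\cup I\cup J)-r(O). \tag{6}$$

Let the columns of $V$ be a basis of the null space of $A_O$, and put $B_I=A_IV$ and $B_J=A_JV$. Then

$$t(I,J)=\dim\big(\operatorname{range}B_I^T\cap\operatorname{range}B_J^T\big). \tag{7}$$

Thus the transfer counts the directions, left free by the heavier layers, on which $I$ and $J$ compete.

Give the rows of layer $k$ the weight $\gamma^k$. Let $X_{\rm sep}$ be the LLS solution operator for the groups $O$, $I$, $J$ and the remaining layers, in that order, omitting empty groups. Let $X_{\rm mer}$ be the corresponding operator when $I$ and $J$ are merged into one group.

**Lemma 2** $\operatorname{rank}(X_{\rm mer}-X_{\rm sep})\ge t(I,J)$.

PROOF. Let $G_I$ and $G_J$ be the weight matrices of $I$ and $J$, and let $\mathbf g$ lie in the intersection in (7). Choose $\mathbf z$ and $\mathbf y$ with

$$B_I^TG_IB_I\mathbf z=\mathbf g=B_J^TG_J\mathbf y.$$

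Let $\mathbf b$ vanish outside $J$, with $\mathbf b_J=B_J\mathbf z+\mathbf y$. Since $\mathbf b$ vanishes on $O\cup I$, we have $A_IX_{\rm sep}\mathbf b=\mathbf 0$.

The merged solution has the form $V\mathbf z'$, where $\mathbf z'$ minimizes

$$\|G_I^{1/2}B_I\mathbf z'\|^2+\|G_J^{1/2}(B_J\mathbf z'-\mathbf b_J)\|^2.$$

The gradient vanishes at $\mathbf z$, and all minimizers have the same image under $B_I$. Hence $A_IX_{\rm mer}\mathbf b=B_I\mathbf z$, and

$$B_I^TG_IA_I(X_{\rm mer}-X_{\rm sep})\mathbf b=\mathbf g.$$

Every vector of a space of dimension $t(I,J)$ is obtained in this way. ∎

The next lemma is the key step. A bounded function of the weights in $J$ must take nearly equal values at two very different scales. We put $I$ at the first of these scales and move $J$ from the first to the second. The solution changes substantially, and only entries that depend on both groups can account for the change.

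**Lemma 3** *Suppose a stable formulation fits a pattern in which fewer than $n$ positions have a scope meeting $I\cup J$. Then at least $t(I,J)$ positions have a scope meeting both $I$ and $J$.*

PROOF. For integers $1\le i\le j\le N$, define $\delta(i,j)\in\Delta$ by

$$\delta_k(i,j)=\gamma^k\cdot\begin{cases}1,&k\in O,\\ N^{-i},&k\in I,\\ N^{-j},&k\in J,\\ N^{-N-1},&k\text{ after }J.\end{cases}$$

We will let $N\to\infty$ with the formulation fixed.

First we normalize. Let $H_0$ be obtained from $H$ by zeroing the entries whose scope meets $I\cup J$. For given $N$, the matrix $H_0$ is the same at all the points $\delta(i,j)$. Put $\eta=\|H_0\|$. Since $H-H_0$ has rank less than $n$, the $n$th singular value of $H$ is at most $\eta$. Since $YH=E$, that singular value is at least $1/\|Y\|$. By Lemma 1, at each $\delta(i,j)$,

$$\frac{\|H\|}{f\|A\|}\le\eta\le\|H\|_F.$$

Divide $H$ and $C$ by $\eta$. This multiplies $Y$ by $\eta$ and leaves $Z$ unchanged. By Lemma 1 and the identity $C=HZ$, the four matrices $H,C,Y,Z$ are now bounded independently of $N$, $i$ and $j$.

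Collect into one vector the entries of $[H\ \ C]$ whose scope avoids $I$. For given $N$, its value at $\delta(i,j)$ depends only on $j$. Call this value $\phi(j)$. The $N$ points $\phi(1),\dots,\phi(N)$ lie in a fixed bounded subset of a space of fixed dimension. By the pigeonhole principle, we can choose $i<j$, depending on $N$, so that $\|\phi(i)-\phi(j)\|\to0$ as $N\to\infty$.

Let unprimed matrices be evaluated at $\delta(i,i)$ and primed matrices at $\delta(i,j)$. By (5),

$$Y(C-C')-Y(H-H')Z'=X-YC'-EZ'+YC'=X-X'.$$

That is,

$$X-X'=Y\,[\,H-H'\ \ \ C-C'\,]\begin{pmatrix}-Z'\\ I_m\end{pmatrix}. \tag{8}$$

An entry of the middle factor is zero if its scope avoids $J$, and it tends to zero if its scope avoids $I$. Let $c$ be the number of positions whose scope meets both. The middle factor is then a matrix of rank at most $c$ plus a matrix tending to zero. The outer factors are bounded, so the same is true of $X-X'$.

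Finally, the ratios between the scales of distinct groups are at most $1/N$. By the limit theorem of Section 2, $X\to X_{\rm mer}$ and $X'\to X_{\rm sep}$. The matrices of rank at most $c$ form a closed set, so $\operatorname{rank}(X_{\rm mer}-X_{\rm sep})\le c$. Lemma 2 completes the proof. ∎

## 5 The Lower Bound for Many Splits

A *hierarchy of depth $k$* is a rooted tree of nonempty intervals of layers, with all leaves at depth $k$. Each nonleaf interval $K$ is the disjoint union, in order, of a possibly empty *head* $K_0$ and its children $K_1,\dots,K_s$, where $s\ge2$. The splits of $K$ are the pairs

$$(K_0\cup\dots\cup K_{i-1},\,K_i),\qquad 1\le i\le s,$$

whose first member is nonempty. Let $t(K)$ be the sum of their transfers. We give the root a *mass* $q$ and divide the mass of each interval equally among its children.

**Lemma 4** *Suppose $q\le n$ and $t(K)\ge\frac12\operatorname{mass}(K)$ for every nonleaf interval $K$. Then every stable formulation has size at least $kq/4$.*

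*The same bound holds for a pattern that fits stable formulations of several $m\times n$ matrices with the same division into layers. In that case the transfer of each split may be computed with any one of the matrices.*

PROOF. Let $S$ be the size of the pattern. Call a nonleaf interval *crowded* if at least $n$ positions have a scope meeting it. The intervals at depth $j$ are disjoint, so at most $S/n$ of them are crowded. Each has mass at most $q2^{-j}$. The total mass of the crowded intervals is therefore at most $2qS/n\le2S$.

The total mass of all nonleaf intervals is $kq$. Hence the splits of the uncrowded intervals have total transfer at least $kq/2-S$. Lemma 3 applies to each of these splits.

We claim that a scope $\Gamma$ meets both sides of at most $|\Gamma|$ splits. If it meets both sides of $(I,J)$, then two consecutive elements $u<v$ of $\Gamma$ satisfy $u\in I$ and $v\in J$. This pair determines the split: it belongs to the deepest interval containing both $u$ and $v$, and $J$ is the child containing $v$. This proves the claim.

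Summing Lemma 3 over the splits now gives $S\ge kq/2-S$. Each split was treated separately and only the pattern was counted, so the second assertion follows as well. ∎

## 6 A Network That Requires Superlinear Size

The network consists of a spanning tree and $2^{h-1}$ further edges, which we call *chords*. Its nodes are $0,\dots,2^h-1$. For $j=1,\dots,h$, layer $j$ contains the tree edges

$$\{v,\ v+2^{h-j}\},\qquad 0\le v<2^{h-j}. \tag{9}$$

Each integer $v$ with $2^{h-1}\le v<2^h$ will be assigned a layer $j(v)$. Its chord lies in that layer and joins $v$ to $v\bmod 2^{h-j(v)}$.

The components formed by the tree edges of layers $1,\dots,a$ are the residue classes modulo $2^{h-a}$. The chords of those layers join nodes of the same class, so they do not change the components.

We define the assignment $j(v)$ together with the hierarchy. For integers $s\ge2$, put $L_0(s)=1$. For $k\ge1$, define

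$$\mu_1=1,\qquad \mu_{i+1}=\mu_i+L_{k-1}(2^{\mu_i}),\qquad L_k(s)=\mu_{s+1}. \tag{10}$$

A *$(k,s)$-block at $a$* consists of the layers $a+1,\dots,a+L_k(s)$ and a run of $s\,2^{h-a}$ consecutive integers.

- If $k=0$, every integer in the run is assigned to layer $a+1$.
- If $k\ge1$, the head of the block is layer $a+1$, which receives no chords. The run is cut into $s$ consecutive pieces of length $2^{h-a}$. The $i$th child is the $(k-1,2^{\mu_i})$-block at $a+\mu_i$ whose run is the $i$th piece.

The definition is consistent. The $i$th child requires a run of length $2^{\mu_i}2^{h-a-\mu_i}=2^{h-a}$, and it occupies layers $a+\mu_i+1,\dots,a+\mu_{i+1}$.

Put $p_k=2+L_k(2)$ and assume $h\ge p_k$. The root is the $(k,2)$-block at $2$ with run $2^{h-1},\dots,2^h-1$. We obtain a hierarchy of depth $k$. With $q=2^{h-1}$, the mass of each block is the length of its run.

**Lemma 5** *Every nonleaf block $K$ satisfies $t(K)\ge\frac12\operatorname{mass}(K)$.*

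PROOF. Let $K$ be a block at $a$, and consider its $i$th split $(I,J)$. Here $I=\{a+1,\dots,b\}$ with $b=a+\mu_i\ge a+1$, and $J$ is the $i$th child. Write (6) as

$$t(I,J)=[\,r(O\cup J)-r(O)\,]-[\,r(O\cup I\cup J)-r(O\cup I)\,].$$

By the description of the components above, the second bracket is the number of tree edges in $J$.

The first bracket is the rank of the edges of $J$ after each residue class modulo $2^{h-a}$ has been contracted to a node. Name the contracted nodes $0,\dots,2^{h-a}-1$. The tree edges of $J$ form a forest on nodes less than $2^{h-b}$. The chord of $v$ joins $v\bmod2^{h-a}$ to a node less than $2^{h-b}$.

The chords of $J$ come from $2^{h-a}$ consecutive integers, so each residue occurs exactly once. Those with residue at least $2^{h-b}$ attach distinct new leaves to the forest. Therefore

$$t(I,J)\ge2^{h-a}-2^{h-b}\ge\tfrac12\,2^{h-a}.$$

Summing over the $s$ splits proves the lemma. ∎

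It remains to bound the number of layers used. We need these immediate facts: each $F_j$ is increasing, $F_j(1)=2$, and $F_j(x)\ge2^x\ge2x$.

**Lemma 6** $2^{p_k+1}\le F_{2k+2}(2)$.

PROOF. We first show by induction on $k$ that $L_k(s)\le F_{2k}(s)$ for $s\ge2$. This is clear for $k=0$. For $k\ge1$, put $F=F_{2k-2}$ and $G=F_{2k-1}$. By (10),

$$\mu_{i+1}\le\mu_i+F(2^{\mu_i})\le2F(F(\mu_i))\le F(F(F(\mu_i))).$$

In particular, $\mu_2\le F(F(2))=G(2)\le G(s)$. For $x\ge3$ we have $F(F(F(x)))\le G(x)$. Hence $\mu_{i+1}$ is at most the $i$th iterate of $G$ at $s$. Taking $i=s$ gives $L_k(s)\le F_{2k}(s)$.

Now let $y=F_{2k}(2)\ge4$. Then

$$p_k+1\le y+3\le2^y\le F_{2k}(y)=F_{2k+1}(2).$$

It follows that $2^{p_k+1}\le F_{2k+1}(F_{2k+1}(2))=F_{2k+2}(2)$. ∎

PROOF OF THEOREM 1(a). If $\alpha(p)\le4$, take a tree with $m$ edges. Every formulation for it has size at least $n=m$.

Otherwise let $k=\lfloor(\alpha(p)-3)/2\rfloor\ge1$. Since $2k+2<\alpha(p)$, Lemma 6 gives $2^{p_k+1}<p\le m$. Choose $h$ with $2^{h+1}\le m<2^{h+2}$. Then $h\ge p_k$, and the network above has fewer than $m$ edges.

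Merge all layers after layer $p_k$ into one. This leaves at most $p_k+1\le p$ layers and does not change the transfers in the hierarchy. Since $q=2^{h-1}\le n$, Lemmas 4 and 5 show that every stable formulation has size at least

$$k\,2^{h-3}>km/32=\Omega(m\,\alpha(p)).\qquad∎$$

## 7 Small Formulations for Networks

Let $\ell(e)$ be the layer of edge $e$. A *cut* is a nonempty proper subset $U$ of the nodes. Define $\mathbf a_U\in\mathbf R^m$ to be $+1$ on edges entering $U$, $-1$ on edges leaving $U$, and zero elsewhere. This vector lies in the range of $A$, so the WLS solution satisfies

$$\mathbf a_U^TD(\mathbf b-A\mathbf x)=0. \tag{11}$$

Let $\ell(U)$ be the least layer of an edge crossing $U$. We will divide (11) by $\delta_{\ell(U)}$. We need enough of these equations to control $\mathbf x$, and a way to evaluate them with coefficients at most 1 in magnitude.

A family $\mathcal U$ of cuts is *complete* if, for every cut $Q$, the vector $\mathbf a_Q$ is a combination, with coefficients $0,\pm1$, of the vectors $\mathbf a_U$ with $U\in\mathcal U$ and $\ell(U)\ge\ell(Q)$.

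A *summation graph* for $\mathcal U$ is an acyclic directed graph with a sign on each arc and a layer $\lambda(v)$ attached to each vertex. It has a source for each edge $e$, with $\lambda(e)=\ell(e)$, and a sink for each $U\in\mathcal U$, with $\lambda(U)=\ell(U)$. Its other vertices are called *inner*. We require three properties.

1. The label $\lambda$ does not increase along an arc.
2. There is at most one directed path between any two vertices.
3. There is a path from $e$ to $U$ exactly when $e$ crosses $U$, and the product of its signs is $(\mathbf a_U)_e$.

**Lemma 7** *Suppose a complete family has a summation graph with $N$ vertices and arcs in total. Then the network has a stable formulation of size $O(N)$. Its matrix is symmetric and nonsingular, has condition number polynomial in $N$, and has nonzero entries $\pm1$ or $\pm\delta_j/\delta_i$.*

PROOF. If there is a path from $v$ to $v'$, let $\omega(v,v')$ be the product of its signs times $\delta_{\lambda(v)}/\delta_{\lambda(v')}$. Set $\omega(v,v)=1$, and let $\omega$ be zero in all other cases. Then $|\omega|\le1$, and $\omega$ is multiplicative along paths.

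Introduce an unknown $u_v$ for each vertex that is not a sink, and consider the equations

$$\begin{aligned}(A\mathbf x)_e+u_e&=g_e&&\text{for each source }e,\\ u_{v'}-\sum_{v\to v'}\omega(v,v')u_v&=g_{v'}&&\text{for each inner vertex }v',\\ \sum_{v\to U}\omega(v,U)u_v&=g_U&&\text{for each sink }U.\end{aligned} \tag{12}$$

Write them as $M(\mathbf x;\mathbf u)=\mathbf g$. Forward substitution gives

$$u_{v'}=\sum_v\omega(v,v')g_v-\sum_e\omega(e,v')(A\mathbf x)_e. \tag{13}$$

By property 3, the equation at the sink $U$ then becomes

$$\frac{\mathbf a_U^TDA\mathbf x}{\delta_{\ell(U)}}=\sum_{v\text{ not a sink}}\omega(v,U)g_v-g_U. \tag{14}$$

The right-hand side has magnitude at most $\|\mathbf g\|_1$.

Let $\theta<\theta'$ be consecutive distinct values among $x_0,\dots,x_n$, and put $Q=\{v:x_v\ge\theta'\}$. Each edge $e$ crossing $Q$ contributes at least $\delta_{\ell(e)}(\theta'-\theta)$ to $\mathbf a_Q^TDA\mathbf x$. One of these edges lies in layer $\ell(Q)$. By completeness and (14),

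$$\theta'-\theta\le\frac{\mathbf a_Q^TDA\mathbf x}{\delta_{\ell(Q)}}\le\sum_{U\in\mathcal U:\ \ell(U)\ge\ell(Q)}\frac{\delta_{\ell(U)}}{\delta_{\ell(Q)}}\,\|\mathbf g\|_1\le N\|\mathbf g\|_1.$$

Since $x_0=0$, it follows that $\|\mathbf x\|_\infty\le nN\|\mathbf g\|_1$. Then (13) gives $\|\mathbf u\|_\infty\le(1+2mnN)\|\mathbf g\|_1$. Because $n\le m\le N$, the matrix $M$ has full column rank and $\|M^+\|$ is bounded by a polynomial in $N$. So is $\|M\|$, since $M$ has $O(N)$ nonzero entries, each of magnitude at most 1.

Now take $\mathbf g$ to be $\mathbf b$ on the sources and zero elsewhere. Then (14) is equivalent to (11). Hence the WLS solution, with $\mathbf u$ given by (13), is the unique solution of (12).

The required formulation is

$$\begin{pmatrix}0&M^T\\ M&I\end{pmatrix}\begin{pmatrix}(\mathbf x;\mathbf u)\\ \mathbf y\end{pmatrix}=\begin{pmatrix}\mathbf 0\\ \mathbf g\end{pmatrix},$$

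whose solution has $\mathbf y=\mathbf 0$. Every eigenvalue of its matrix is $1$ or $(1\pm\sqrt{1+4\sigma^2})/2$ for a singular value $\sigma$ of $M$. The matrix and its inverse therefore have polynomially bounded norms, and Lemma 1 gives stability. Each scope has at most two layers, so the size is $O(N)$. ∎

We use the following theorem of Alon and Schieber [1, §3]. Suppose each vertex of a tree with $\nu$ vertices carries an element of a semigroup. After $O(\nu)$ semigroup operations of preprocessing, the product along any path can be formed with $O(\alpha(\nu))$ further operations.

PROOF OF THEOREM 1(b). A *cluster* is the node set of a component formed by layers $1,\dots,k$, for some $k\in\{0,\dots,p\}$. Under inclusion, the clusters form a tree with at most $2n+1$ vertices and height at most $p$. Let $\mathcal U$ consist of all clusters except the root.

Every cut $Q$ is a disjoint union of components formed by the layers before $\ell(Q)$. Each such component $U$ has $\ell(U)\ge\ell(Q)$, and $\mathbf a_Q$ is the sum of their vectors. Thus $\mathcal U$ is complete.

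The clusters crossed by an edge form two disjoint upward paths in the cluster tree, one starting at each endpoint. We claim that all these paths, regarded as sets of clusters, can be built from singletons by $O(m\,\alpha(p))$ disjoint unions.

Call a cluster *large* if it has more than $p^2$ nodes. There are $O(n/p^2)$ minimal large clusters, and hence $O(n/p)$ large clusters. The upward paths of large clusters therefore number $O(n)$, and each is a singleton or is obtained from a shorter one by one union.

The other clusters form disjoint subtrees with at most $2p^2$ vertices each. Apply the theorem of Alon and Schieber to each subtree, in the free commutative semigroup on the clusters. Note that $\alpha(2p^2)\le\alpha(p)+1$. Once unused operations are discarded, all unions are disjoint, because no final result repeats a cluster. Each required path consists of a path in one subtree and a path of large clusters, either of which may be absent. This proves the claim.

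Now take these sets $P$ as vertices, with $\lambda(P)=\max_{U\in P}\ell(U)$. The singletons are the sinks. Draw positive arcs from each union to its two parts. From each source $e$, draw a positive arc to the path at its head and a negative arc to the path at its tail.

Property 1 holds because $\ell(U)\le\ell(e)$ whenever $e$ crosses $U$. Properties 2 and 3 follow from disjointness. Lemma 7 now applies with $N=O(m\,\alpha(p))$. ∎

PROOF OF THEOREM 1(c). We maintain a partition of the nodes into *parts*, initially singletons. The edges between parts are grouped into oriented *bundles*, initially single edges. Each bundle is a vertex of the summation graph, labeled by the least layer of its edges. Whenever two bundles join the same two parts, replace them by their union. Draw an arc from each to the union, with sign recording whether the orientations agree.

The parts and bundles then form a simple planar graph, so some part $U$ meets at most five bundles. Add $U$ to $\mathcal U$. Draw an arc from each of these bundles to the sink $U$, positive if the bundle points into $U$ and negative otherwise. Merge $U$ into a part $U'$ joined to it by an edge of layer $\ell(U)$, and discard the bundle between them. Repeat until one part remains.

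There are $n$ steps and fewer than $m$ unions, so $N=O(m)$. Properties 1 and 3 hold by construction. Property 2 holds because each bundle enters at most one union and then ceases to be used.

To prove completeness, give each part a representative node. Let $\rho_U$ and $\rho'_U$ be the representatives of $U$ and $U'$ when they are merged, and let the merged part keep $\rho'_U$. We maintain the following invariant: if an edge $e$ crosses a part and has endpoint $v$ in it, then $v$ is connected to the representative by edges of layers at most $\ell(e)$.

Apply the invariant at both ends of the merging edge. It shows that $\rho_U$ is connected to $\rho'_U$ by edges of layers at most $\ell(U)$. Every edge crossing $U$ has layer at least $\ell(U)$, so the invariant survives the merger.

Following the successive representatives of a node gives, for any cut $Q$, the telescoping identity

$$\mathbf 1_Q=\text{constant}+\sum_{U\in\mathcal U}\big(\mathbf 1_Q(\rho_U)-\mathbf 1_Q(\rho'_U)\big)\mathbf 1_U .$$

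Hence $\mathbf a_Q$ is the same combination of the vectors $\mathbf a_U$. If the coefficient of $U$ is nonzero, the connection from $\rho_U$ to $\rho'_U$ crosses $Q$, so $\ell(Q)\le\ell(U)$. Thus $\mathcal U$ is complete, and Lemma 7 applies. ∎

With $p=m$, Theorem 1(b) gives size $O(m\,\alpha(m))$ for arbitrary conductances. Only their order is needed, and no assumption is made that they fall into a few classes.

## 8 Removable Edges and General Sparse Matrices

Both results in this section use the *dyadic* hierarchy on layers $2,\dots,2^h+1$. Its heads are empty, and each interval is divided into two equal children. It has depth $h$.

PROOF OF THEOREM 2. Let $h=\lfloor\log_2p\rfloor-1$. Take nodes $0,\dots,2^h-1$ and a separate ground node. Put all the tree edges (9) in layer 1. For each $v$, let layer $v+2$ consist of an edge from $v$ to ground.

Consider a dyadic split with $|I|=|J|=2^j$. Set to zero the rows of the ground edges before $I$, and the rows of the tree edges $\{v,v+2^i\}$ with $i<j$. The null space of $A_O$ now consists of the potentials that are constant on residue classes modulo $2^j$.

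Each of $I$ and $J$ grounds every class exactly once. The modified matrix therefore has full rank, and $B_I$ and $B_J$ are nonsingular of order $2^j$. By (7), $t(I,J)=2^j$.

Now take $c=\lfloor m/2^{h+1}\rfloor$ copies of this network, sharing the ground node and the layers. The result is a forest with one additional node joined to all the others, so it is planar. It has at most $m$ edges and $2^h+1\le p$ layers. Transfers add over the copies, so the second part of Lemma 4 applies with $q=c\,2^h=n$. The size is at least $hc\,2^h/4\ge hm/16$. ∎

Finally, consider a single sparse matrix that need not come from a network. A *linear circuit* is a sequence of gates, each of which forms a linear combination of two inputs or earlier gates. The next theorem is conditional on the existence of small Fourier circuits. An operation count of the required form, with $\beta=10^{-13}$, has been announced in the preprint [10]. Nothing else in this article depends on it.

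**Theorem 3** *Let $0<\beta<1$. Assume that the discrete Fourier transform of length $2^h$ has complex linear circuits with $O(2^hh^{1-\beta})$ gates. Then for each $p=2^h+1$ there is a matrix with $p$ layers and at most three nonzeros per row for which every stable formulation has size $\Omega(m(\log p)^\beta)$, where $m$ is its number of rows.*

PROOF. Put $N=2^h$. For each dyadic split of $\{1,\dots,N\}$, the determinant of the block $T[J,I]$ of a lower triangular Toeplitz matrix $T$ is a nonzero polynomial in its entries. We can therefore choose a real such $T$, of order $N$, with all these blocks nonsingular.

Embed $T$ in a circulant of order $2N$, diagonalize by the Fourier transform, and separate real and imaginary parts. This gives a real linear circuit for $\mathbf z\mapsto T\mathbf z$ with $g=O(Nh^{1-\beta})$ gates.

Let $A$ have a column for each input and each gate. Layer 1 consists of the $g$ homogeneous equations defining the gates. Layer $i+1$ has two rows, which select the input $z_i$ and the output $(T\mathbf z)_i$. Then $A$ has full rank $n=N+g$, and $m=2N+g$.

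For a dyadic split, the null space of $A_O$ corresponds to the inputs $\mathbf z$ that vanish before $I$. On this space the rows of $I$ span the coordinates $\mathbf z_I$. The rows of $J$ span $\mathbf z_J$ and $T[J,I]\mathbf z_I$. Hence $t(I,J)=|I|$. Lemma 4 with $q=N$ gives size at least $Nh/4=\Omega(mh^\beta)$. ∎

## 9 Conclusions

For networks, the factor $p$ in the size of the MINRES-L system can be replaced by $\alpha(p)$, and this is optimal among exact formulations with a weight-independent pattern. Since $\alpha(p)\le2$ for any problem that can be stored, the overhead is a constant in practice. It is nevertheless unbounded, and it is forced by stability alone. As in [2], stability refers to the residual model (4); we have not analyzed rounding errors inside MINRES. Several questions remain.

1. Does Theorem 1(a) hold for the number of nonzeros when a single entry may depend on all the weights at no extra charge? Our proof gives $\Omega(m\,\alpha(p))$ nonzeros only when scopes have bounded size.

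2. What happens if the pattern may change with the weights, or if small terms may be dropped at a fixed precision? Our lower bounds do not cover such methods, nor methods that solve a sequence of systems.

3. For a pattern that depends only on the sparsity pattern of $A$, with boundedly many nonzeros per row, the worst-case size lies between $\Omega(m\log p)$ and $O(mp)$. Which is closer to the truth?

4. Can Theorem 3 be proved without fast Fourier circuits, and can $(\log p)^\beta$ be raised to $\log p$?

## References

[1] N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University, 1987. arXiv:2406.06321.

[2] E. Y. Bobrovnikova and S. A. Vavasis. Accurate solution of weighted least squares by iterative methods. Technical Report CTC97TR268, Cornell Theory Center, 1997. Journal version in *SIAM J. Matrix Anal. Appl.*, 22:1153–1174, 2001. Section and equation numbers refer to the report.

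[3] B. Chazelle and B. Rosenberg. The complexity of computing partial sums off-line. *Internat. J. Comput. Geom. Appl.*, 1:33–45, 1991.

[4] D. Cheriton and R. E. Tarjan. Finding minimum spanning trees. *SIAM J. Comput.*, 5:724–742, 1976.

[5] M. Fredman and M. Saks. The cell probe complexity of dynamic data structures. In *Proc. 21st ACM Symposium on Theory of Computing*, pages 345–354, 1989.

[6] Y. Gorb, V. Kramarenko, and Y. Kuznetsov. Preconditioned iterative methods for diffusion problems with high-contrast inclusions. arXiv:1808.00627, 2018.

[7] P. D. Hough and S. A. Vavasis. Complete orthogonal decomposition for weighted least squares. *SIAM J. Matrix Anal. Appl.*, 18:369–392, 1997.

[8] V. E. Howle and S. A. Vavasis. An iterative method for solving complex-symmetric systems arising in electrical power modeling. *SIAM J. Matrix Anal. Appl.*, 26:1150–1178, 2005.

[9] D. H. Lee, J. Li, L. Peters, G. Bakirtzis, and D. Fridovich-Keil. Breaking exponential complexity in games of ordered preference: A tractable reformulation. arXiv:2603.26950, 2026.

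[10] OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, 2026.

[11] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 35:932–963, 2006.

[12] R. E. Tarjan. A class of algorithms which require nonlinear time to maintain disjoint sets. *J. Comput. System Sci.*, 18:110–127, 1979.

[13] R. E. Tarjan. Applications of path compression on balanced trees. *J. ACM*, 26:690–715, 1979.

[14] S. A. Vavasis. Stable numerical algorithms for equilibrium systems. *SIAM J. Matrix Anal. Appl.*, 15:1108–1131, 1994.

[15] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[16] R. Wilber. Lower bounds for accessing binary search trees with rotations. *SIAM J. Comput.*, 18:56–67, 1989.
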